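\documentclass[aip,superscriptaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Zero--Free Strip and Topological Expansion at Arbitrary Coupling for the Unitary Itzykson--Zuber Integral with One Gapless Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The joint eigenvalue density of a correlated Wishart ensemble is governed by the Itzykson--Zuber integral. For general spectra, its asymptotics beyond the leading order have been established only at small coupling. We remove this restriction for the unitary group when one of the two spectra has no gaps. We first prove a theorem of Lee--Yang type. If neighbouring real numbers $b_j$ differ by at most $\delta$, then $\int\exp\tr(xUbU^\dagger)\,\dd U$ does not vanish as long as the imaginary parts of the $x_j$ differ by less than $\pi/\delta$. The width does not depend on the matrix dimension $N$, and the constant $\pi$ is optimal. Extrapolating in the degree of an artificial degeneracy of the spectra, we then prove the expansion in $1/N^2$ to all orders at every real coupling. One matrix is an arbitrary bounded Hermitian matrix, and the other is bounded with level spacings at most $O(1/N)$ times its spectral width. The coefficients are explicit convergent series, and there is no phase transition. For correlation matrices with such spacings we obtain the eigenvalue density of the complex Wishart ensemble to all orders, uniformly on bounded sets. For the real ensemble we obtain the leading exponential order only.
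\end{abstract}

\maketitle

\section{Introduction}

The Wishart model~\cite{Wishart,Muirhead} describes $p$ correlated time series of length $n\geq p$ by the rows of a matrix $W$ with real ($\beta=1$) or complex ($\beta=2$) entries and the weight
\begin{equation}\label{weight}
P(W|C)\propto\exp\Big(-\frac{\beta n}{2}\tr WW^\dagger C^{-1}\Big).
\end{equation}
The eigenvalues of $WW^\dagger$ depend on the correlation matrix $C$ through a group integral of the form
\begin{equation}\label{IN}
I_N^{(\beta)}(s)=\int\exp\Big(\frac{\beta}{2}\,sN\tr AUBU^\dagger\Big)\,\dd U ,
\end{equation}
taken over ${\rm O}(N)$ or ${\rm U}(N)$ with the normalized Haar measure. The same integral occurs in matrix models with an external source and in two--matrix models.

Wirtz, Kieburg and Guhr~\cite{WKG} observed that the spectral statistics of the real model hardly change when $C$ is replaced by $C\otimes\id_l$ and both dimensions are multiplied by $l$. Their supersymmetry analysis concerns correlation functions at leading order. One would like to know whether the coincidence extends to the whole joint density, and how the corrections depend on $l$. Since the degeneracy changes $N$ but not the spectral measures, this asks for an expansion of $\log I_N^{(\beta)}$ in powers of $1/N$ whose coefficients depend on these measures only. In the Wishart model the coupling $s$ is not small.

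Even for the unitary group this is a long--standing problem. The determinantal formula of Harish-Chandra and of Itzykson and Zuber~\cite{HC,IZ} is exact, but it hides cancellations of order $\exp(N^2)$. The leading order was found by Matytsin~\cite{Mat} as the solution of a hydrodynamical boundary value problem, and was proved in Refs.~\cite{GZ,Gui}. Its numerical evaluation is the subject of recent work~\cite{MM}. The Taylor coefficients at $s=0$ have a genus expansion~\cite{Col} in terms of monotone Hurwitz numbers~\cite{GGN}. Their series gives the leading order for small real $s$~\cite{CGM}. The expansion to all orders was proved by Guionnet and Novak~\cite{GN} for small real $s$, and by Novak~\cite{Nov} in a small complex disc. Without further assumptions one cannot reach all real $s$. If $A$ and $B$ are projections of rank $N/2$, the integral is a Jacobi ensemble in a linear potential, which has a transition of Gross--Witten--Wadia type~\cite{GW}.

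We show that for the unitary group a condition on one of the two matrices is enough. Let $A$ and $B$ be bounded, and let the level spacings of $B$ be at most $O(1/N)$ times its spectral width. Then $I_N^{(2)}(s)$ has no zeros in a strip around the real axis whose width does not depend on $N$ (Theorem~\ref{th:zeros}). The topological expansion holds to all orders on compact subsets of this strip (Theorem~\ref{th:expansion}), and in particular at every real coupling. The spectrum of $A$ may have atoms, gaps and outliers. To our knowledge this is the first proof of the expansion at arbitrary coupling for spectra without special algebraic structure.

The statement on the zeros is a complex Descartes rule. An exponential sum with $N$ real frequencies, whose neighbours differ by at most $\delta$, has at most $N-1$ zeros in an open horizontal strip of width $\pi/\delta$. The classical bound of P\'olya and Szeg\H{o}~\cite{PS} gives this for the width $2\pi/(b_{\max}-b_{\min})$. In the regime of interest that width is smaller by a factor of order $N$.

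Several ideas in the proofs have precursors. The link between zeros and phase transitions goes back to Yang and Lee~\cite{YL}, and was made for this integral in Ref.~\cite{GGN}. Taylor series in zero--free regions are summed by a change of variable in Ref.~\cite{Bar}. The Itzykson--Zuber determinant arises from Brownian motion in a Weyl chamber~\cite{BBO}. The property that we propagate with the heat flow is a complex relative of logarithmic concavity, which the heat flow preserves~\cite{BL}. Our initial condition uses the half--plane property of the elementary symmetric polynomials~\cite{COSW}. Extrapolation in $1/N$ by Markov's inequality is taken from Ref.~\cite{CGTV}. We combine it with the artificial degeneracies of Ref.~\cite{WKG}.

For the real ensemble of Ref.~\cite{WKG} we achieve less. Under the same spacing condition we obtain the leading order as an explicit series, analytic in the coupling. We do not obtain the corrections.

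Section~\ref{sec:setup} introduces the group integral and states the two theorems. We locate the zeros in section~\ref{sec:zeros} and derive the expansion in section~\ref{sec:expansion}. Section~\ref{sec:wishart} returns to the Wishart ensembles, and section~\ref{sec:conclusions} sums up. Two elementary lemmas on polynomials are proved in appendix~\ref{app}.

\section{The Group Integral and its Formal Expansion}\label{sec:setup}

We recall the exact formulas in section~\ref{sec:formulas} and state the results in section~\ref{sec:results}. Up to section~\ref{sec:wishart} we have $\beta=2$, and we write $I_N=I_N^{(2)}$.

\subsection{Setting up the genus expansion}\label{sec:formulas}

We identify $x,b\in\IC^N$ with diagonal matrices and put $\Delta(x)=\prod_{i<j}(x_i-x_j)$. Then~\cite{HC,IZ}
\begin{equation}\label{HCIZ}
J(x,b):=\int_{{\rm U}(N)}e^{\tr xUbU^\dagger}\,\dd U=\prod_{k=1}^{N-1}k!\;\frac{\det[e^{x_ib_j}]}{\Delta(x)\Delta(b)} .
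\end{equation}
Thus $I_N(s)=J(sA,NB)$ for diagonal $A$ and $B$. We consider the free energy $f_N(s)=N^{-2}\log I_N(s)$ with $f_N(0)=0$.

Let $\mu_A$ and $\mu_B$ be the empirical spectral measures. We write $m_k(\mu)$ for the $k$th moment of $\mu$, and $m_\alpha=\prod_im_{\alpha_i}$ for a partition $\alpha$. The character expansion~\cite{IZ} gives, for $d\leq N$,
\begin{equation}\label{character}
[s^d]\,I_N(s)=\sum_{\kappa\vdash d}\frac{S_\kappa(A)S_\kappa(B)}{\prod_{(i,j)\in\kappa}(1+(j-i)\epsilon)},\qquad\epsilon=\frac1N .
\end{equation}
The Schur polynomials $S_\kappa$ are polynomials without constant term in the power sums $m_k/\epsilon$. Hence, for $d\leq N$,
\begin{equation}\label{phid}
[s^d]\,f_N(s)=\phi_d(1/N;\mu_A,\mu_B),
\end{equation}
where $\phi_d(\epsilon;\mu,\nu)$ is a linear combination of the products $m_\alpha(\mu)m_{\alpha'}(\nu)$ with $\alpha,\alpha'\vdash d$. Its coefficients are rational functions of $\epsilon$. They are regular and even at $\epsilon=0$~\cite{Col,GGN}, and
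\begin{equation}\label{Hurwitz}
\phi_d=\sum_{g\geq0}\epsilon^{2g}\phi_{d,g},\qquad
\phi_{d,g}(\mu,\nu)=\frac1{d!}\sum_{\alpha,\alpha'\vdash d}(-1)^{\ell(\alpha)+\ell(\alpha')}\vec H_g(\alpha,\alpha')\,m_\alpha(\mu)\,m_{\alpha'}(\nu).
\end{equation}
Here $\ell$ is the number of parts and $\vec H_g$ are the connected monotone double Hurwitz numbers of genus $g$~\cite{GGN}.

Equation~\eqref{character} also shows that $\phi_d$ stays bounded as $\epsilon\to\infty$. Its only poles are at $\epsilon=\pm1/j$ with $1\leq j<d$, and their order is at most $d$. Therefore, with
\begin{equation}\label{denominator}
Q_d(\epsilon)=\prod_{j=1}^{d-1}(1-j^2\epsilon^2)^d ,
\end{equation}
the products $Q_d\phi_{d'}$ with $d'\leq d$ are polynomials in $\epsilon$ of degree at most $2d(d-1)$.

The free energy of genus $g$ is the formal series $F_g(s;\mu,\nu)=\sum_{d\geq1}\phi_{d,g}(\mu,\nu)s^d$. For $\delta\geq1$, the variable
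\begin{equation}\label{zeta}
\zeta=\tanh(\delta s/4)
\end{equation}
maps the strip $\mathcal S_\delta=\{|\im s|<\pi/\delta\}$ conformally onto the unit disc. We re--expand in it,
\begin{equation}\label{cd}
F_g=\sum_{d\geq1}c_{d,g}(\mu,\nu)\,\zeta^d,\qquad\sum_{d\geq1}\phi_d\,s^d=\sum_{d\geq1}c_d(\epsilon;\mu,\nu)\,\zeta^d .
\end{equation}
Each $c_d=\sum_g\epsilon^{2g}c_{d,g}$ is a linear combination of $\phi_1,\dots,\phi_d$. It is thus an explicit polynomial in the first $d$ moments of $\mu$ and $\nu$.

\subsection{The limit of large matrix dimensions}\label{sec:results}

The \emph{spacings} of a real vector, or of a Hermitian matrix, are the differences of neighbouring entries, or eigenvalues, in increasing order. They may vanish.

\begin{theorem}\label{th:zeros}
Let all spacings of $b\in\IR^N$ be at most $\delta>0$. Then $J(x,b)\neq0$ for every $x\in\IC^N$ with
\begin{equation}
|\im(x_i-x_j)|<\pi/\delta\qquad\text{for all }i,j .
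\end{equation}
The constant $\pi$ cannot be replaced by a larger constant independent of $N$.
\end{theorem}

For distinct $b_j$, the integral vanishes if and only if some nontrivial sum $\sum_j\gamma_je^{b_jz}$ vanishes at $x_1,\dots,x_N$, counted with multiplicity. This gives the Descartes rule stated in the introduction. The choice $b_j=\kappa_j+N-j$ shows that $S_\kappa(z_1,\dots,z_N)\neq0$ whenever all $z_j$ lie in an open sector of opening angle $\pi/(1+\max_{j<N}(\kappa_j-\kappa_{j+1}))$.

Shifting $A$ or $B$ by a multiple of the identity multiplies $I_N$ by an explicit exponential, and rescaling them changes $s$. We may therefore place both spectra in $[0,1]$, with that of $B$ reaching both ends. We write $\Leb$ for the Lebesgue measure on $[0,1]$.

\begin{theorem}\label{th:expansion}
Let $\delta\geq1$.

(a) There is an absolute constant $K_0$ with the following property. If $\mu,\nu$ are probability measures on $[0,1]$ and $\nu\geq\delta^{-1}\Leb$, then
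\begin{equation}\label{cdg}
|c_{d,g}(\mu,\nu)|\leq K_0\,(K_0\delta d^{16})^{2g}.
\end{equation}
Hence every $F_g(s;\mu,\nu)$ extends holomorphically to $\mathcal S_\delta$, where it is the sum of the series~\eqref{cd}.

(b) Let $\mathcal K\subset\mathcal S_\delta$ be compact and $G\geq1$. There are $N_0$ and $K$, depending only on $\delta$, $\mathcal K$ and $G$, such that the following holds for $N\geq N_0$. Let $A$ and $B$ be Hermitian $N\times N$ matrices with spectra in $[0,1]$. Assume that $0$ and $1$ are eigenvalues of $B$ and that its spacings are at most $\delta/N$. Then the series $F_g(s;\mu_A,\mu_B)$ continue analytically to a simply connected neighbourhood of $\mathcal K\cup\{0\}$, and
\begin{equation}\label{main}
\Big|\frac1{N^2}\log I_N(s)-\sum_{g=0}^{G-1}\frac{F_g(s;\mu_A,\mu_B)}{N^{2g}}\Big|\leq\frac K{N^{2G}},\qquad s\in\mathcal K .
\end{equation}
\end{theorem}

\section{Zeros in a Horizontal Strip}\label{sec:zeros}

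We obtain the determinant in Eq.~\eqref{HCIZ} as the long--time limit of a solution $\Psi_t$ of the heat equation. The initial condition of section~\ref{sec:initial} is chosen such that $\nabla\log\Psi_0$ points into a complex tube along its boundary. After some estimates in section~\ref{sec:heat}, we show in section~\ref{sec:maximum} that the flow preserves this property. In section~\ref{sec:limit} we deduce that no zero can enter the tube. Section~\ref{sec:optimal} shows that the width is optimal.

By scaling we take $\delta=1$. Adding a constant to all $x_j$, or to all $b_j$, multiplies $J$ by a nonzero factor. By Hurwitz's theorem, a locally uniform limit of zero--free holomorphic functions on a domain is zero--free or identically zero. As $J(0,b)=1$, it suffices to treat distinct $b_j$. We therefore assume
\begin{equation}
b_1>\dots>b_N=0,\qquad\delta_k:=b_k-b_{k+1}\in(0,1],
\end{equation}
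and we have to show that $J\neq0$ on $\cT=\{x:|\im x_j|<\pi/2\text{ for all }j\}$. For $0<h<\pi/2$ we write $\cT_h=\{x:|\im x_j|\leq h\text{ for all }j\}$.

In this section $N$ and $b$ are fixed. Constants $K$, and those implied by $\asymp$, may depend on $N$ and $b$, on the tube, and on a time horizon $T$.

\subsection{The initial condition}\label{sec:initial}

Put $z_j=e^{x_j}$, and let $e_k$ denote the elementary symmetric polynomials.

\begin{lemma}\label{le:ek}
Let $x\in\cT_h$ and $1\leq k<N$. Then $e_k(z)\neq0$, and for each $i$
\begin{equation}\label{dlogek}
\frac{\partial}{\partial x_i}\log e_k(z)=\frac1{1+\rho/z_i}
\end{equation}
for some $\rho=\rho_{ik}(x)\neq0$ with $|\arg\rho|\leq h$.
\end{lemma}

\begin{proof}
The sector $\Sigma=\{z\neq0:|\arg z|\leq h\}$ is convex and invariant under $z\mapsto1/z$. Let $z_1,\dots,z_n\in\Sigma$ and $1\leq k\leq n$. By the Gauss--Lucas theorem, the $(n-k)$th derivative of $\prod_j(t+z_j)$ has roots $-\xi_1,\dots,-\xi_k$ with $\xi_r\in\Sigma$. Its value at $t=0$ is $(n-k)!\,e_k$, so $e_k\neq0$. Its logarithmic derivative at $t=0$ is $(n-k+1)e_{k-1}/e_k=\sum_r1/\xi_r\in\Sigma$.

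Now omit $z_i$, call the remaining vector $z'$, and use $e_k(z)=z_ie_{k-1}(z')+e_k(z')$. This gives Eq.~\eqref{dlogek} with $\rho=e_k(z')/e_{k-1}(z')\in\Sigma$.
\end{proof}

We can thus define on the convex set $\cT$
\begin{equation}\label{Psi0}
\Psi_0(x)=\prod_{i<j}(e^{x_i}-e^{x_j})\prod_{k=1}^{N-1}e_k(e^{x_1},\dots,e^{x_N})^{\delta_k-1},
\end{equation}
with powers that are positive for real $x$. This function is antisymmetric and real on $\IR^N$, and $\Psi_0/\Delta$ is holomorphic and zero--free. Its logarithmic derivative is
\begin{equation}\label{v0}
\partial_i\log\Psi_0=\sum_{j\neq i}\frac1{1-z_j/z_i}-\sum_{k=1}^{N-1}\frac{1-\delta_k}{1+\rho_{ik}/z_i}.
\end{equation}

Suppose that $x\in\cT_h$ has distinct entries and that $\im x_i=h$. Then $z_j/z_i$ and $\rho_{ik}/z_i$ lie in the closed lower half--plane. Since $\delta_k\leq1$, every term of Eq.~\eqref{v0}, taken with its sign, has a nonpositive imaginary part. Thus
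\begin{equation}\label{inward0}
\im\partial_i\log\Psi_0(x)\leq0\qquad\text{if }\im x_i=h .
\end{equation}
This is where the bound on the spacings enters.

We also need the size of $\Psi_0$. For $a\in\IR^N$ let $a^\downarrow$ be the decreasing rearrangement, and put $E(a)=\exp\sum_jb_ja_j^\downarrow$. The function $\log E$ is Lipschitz. The modulus of the expression~\eqref{dlogek} is at most $1/\cos h$, so $|e_k(z)|\asymp\exp(a^\downarrow_1+\dots+a^\downarrow_k)$ with $a=\re x$. It follows that
\begin{equation}\label{size}
|\Psi_0(x)|\asymp E(\re x)\prod_{i<j}\min(1,|x_i-x_j|),\qquad x\in\cT_h .
\end{equation}

\subsection{The heat flow}\label{sec:heat}

For a standard Gaussian vector $Z\in\IR^N$ we define
\begin{equation}
\Psi_t(x)=\big\langle\Psi_0(x+\sqrt tZ)\big\rangle,\qquad R_t=\Psi_t/\Psi_0 .
\end{equation}
The function $\Psi_t$ is antisymmetric and holomorphic on $\cT$, and it solves $\partial_t\Psi_t=\frac12\nabla^2\Psi_t$. Hence $R_t$ is symmetric and holomorphic.

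Let $p_t$ be the density of $\sqrt tZ$, and let $\mathcal W=\{a_1>\dots>a_N\}$. Antisymmetry gives
\begin{equation}\label{chamber}
\Psi_t(x)=e^{-\sum_jx_j^2/2t}\int_{\mathcal W}\det\big[e^{x_ia_j/t}\big]\,\Psi_0(a)\,p_t(a)\,\dd a ,
\end{equation}
first for real $x$ and then by analytic continuation.

\begin{lemma}\label{le:bounds}
Let $T>0$ and $h<\pi/2$. Then $R_t$ and each of its $x$--derivatives are bounded on $[0,T]\times\cT_h$. Moreover $R_t\geq1/K$ on $[0,T]\times\IR^N$.
\end{lemma}

\begin{proof}
Let $\Phi$ be antisymmetric and holomorphic on $\cT$, with $|\Phi|\leq KE(\re x)$ on every closed tube. We claim that $\Phi/\Psi_0$ is bounded on $\cT_h$.

For $x\in\cT_h$ consider the complex line $x+\xi(1,2,\dots,N)$. Two coordinates coincide for fewer than $N^2$ values of $\xi$. Hence there is a circle centred at $\xi=0$, of radius at most $(\pi/2-h)/2N$, whose distance from these values is at least $1/K$. On this circle $|\Psi_0|\geq E(\re x)/K$ by Eq.~\eqref{size}. The maximum modulus principle proves the claim.

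The claim applies to $\Phi=\Psi_t$, uniformly for $t\leq T$. Cauchy's estimates then bound the derivatives of $R_t$.

It also applies to $\Phi=\frac12\nabla^2\Psi_0$, so that $|\frac12\nabla^2\Psi_0|\leq K\Psi_0$ on $\mathcal W$. The function $\partial_t\Psi_t$ is given by Eq.~\eqref{chamber} with $\frac12\nabla^2\Psi_0$ in place of $\Psi_0$. For $x\in\mathcal W$ the determinant there is positive, by Eq.~\eqref{HCIZ}. Therefore $|\partial_t\Psi_t|\leq K\Psi_t$ and $R_t\geq e^{-Kt}$ on $\mathcal W$. By symmetry and continuity this holds on $\IR^N$.
\end{proof}

\subsection{A maximum principle on the boundary of the tube}\label{sec:maximum}

Put $v_i=\partial_i\log\Psi_t$. For $\sigma\in\{\pm1\}^N$ let
\begin{equation}
\Delta_\sigma(a)=\prod_{i<j,\ \sigma_i=\sigma_j}(a_i-a_j).
\end{equation}
For $a\in\IR^N$ with $\Delta_\sigma(a)\neq0$ we define the outward components
\begin{equation}
w_i(t,a,\sigma)=\sigma_i\im v_i(t,a+\imath h\sigma).
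\end{equation}
They do not change under $\sigma\to-\sigma$, because $\Psi_t$ is real on $\IR^N$.

\begin{proposition}\label{pr:inward}
Assume that $|R_t|$ is bounded away from zero on $[0,T]\times\cT_h$. Then $w_i\leq0$ for all $t\in[0,T]$ and all $i$, $a$, $\sigma$.
\end{proposition}

\begin{proof}
In this proof the constants may also depend on the assumed lower bound. By Lemma~\ref{le:bounds}, a lower bound persists on a slightly larger tube. Hence
\begin{equation}\label{poles}
v_i=\sum_{j\neq i}\frac1{x_i-x_j}+\psi_i ,
\end{equation}
where $\psi_i$ is holomorphic and has bounded $x$--derivatives of every order, including order zero, on $[0,T]\times\cT_h$. At $x=a+\imath h\sigma$ the poles with $\sigma_j=\sigma_i$ are real and the others are bounded. So the $w_i$ are bounded. Let $\bar w(t)$ be their supremum over $i$, $a$ and $\sigma$. By Eq.~\eqref{inward0} we have $\bar w(0)\leq0$.

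\emph{The evolution equation.} The heat equation implies $\partial_tv_1=\frac12\nabla^2v_1+\sum_jv_j\partial_jv_1$. We take the imaginary part at $x=a+\imath h\sigma$ with $\sigma_1=1$ and find
\begin{equation}\label{evolution}
\partial_tw_1=\mathcal Lw_1+\sum_{j=1}^Nw_j\Gamma_j,\qquad
\mathcal L=\tfrac12\nabla_a^2+\re v\cdot\nabla_a,\qquad
\Gamma_j=\sigma_j\re\partial_jv_1 .
\end{equation}
The double poles of $\Gamma_1$ cancel against those of the $\Gamma_j$ with $\sigma_j=1$. Thus there is a constant $K_1$ with
\begin{equation}\label{sumGamma}
\Big|\sum_j\Gamma_j\Big|\leq K_1 .
\end{equation}

\emph{The sign of $\Gamma_j$ near a maximum.} Fix $x_1$ with $\im x_1=h$. As a function of any other $x_j$, the quantity $\im v_1$ is harmonic and bounded above in the strip $|\im x_j|<h$. It is continuous up to the boundary, except at $x_j=x_1$. We apply the Phragm\'en--Lindel\"of principle to one variable after the other and obtain
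\begin{equation}\label{interior}
\im v_1(t,x)\leq\bar w(t)\qquad\text{if }x\in\cT_h,\quad\im x_1=h,\quad x_j\neq x_1\text{ for }j\neq1 .
\end{equation}

Return to $x=a+\imath h\sigma$ and let $j\neq1$. By Eq.~\eqref{poles}, $\partial_jv_1=(x_1-x_j)^{-2}+O(1)$. Hence there is an $\eta_0\in(0,h)$ such that $|x_1-x_j|<2\eta_0$ implies $\sigma_j=1$ and $\Gamma_j>0$.

If instead $|x_1-x_j|\geq2\eta_0$, we move $x_j$ to $x_j-\imath\sigma_j\eta$ with $0<\eta\leq\eta_0$. Then $\im v_1$ becomes $w_1-\eta\Gamma_j+O(\eta^2)$, and Eq.~\eqref{interior} applies. In both cases
\begin{equation}\label{signGamma}
\Gamma_j\geq-\frac{\bar w(t)-w_1}{\eta}-K\eta\qquad\text{for }j\neq1,\quad0<\eta\leq\eta_0 .
\end{equation}

\emph{A barrier.} Let $\chi_\sigma(a)=|a|^2-\log|\Delta_\sigma(a)|+K$, with $K$ so large that $\chi_\sigma\geq1+|a|$. It diverges at infinity and where $\Delta_\sigma=0$.

Put $u=\nabla\log|\Delta_\sigma|$, so that $\re v=u+O(1)$. The polynomial $\Delta_\sigma$ is harmonic and homogeneous. Therefore $\nabla\cdot u=-|u|^2$, and $a\cdot u$ is constant. Consequently
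\begin{equation}\label{barrier}
\mathcal L\chi_\sigma\leq-\tfrac12|u|^2+K|u|+K(1+|a|)\leq K'\chi_\sigma .
\end{equation}

\emph{Conclusion.} Put $\omega=K_1+1$, and suppose that $w^*=\sup_{t\leq T}e^{-\omega t}\bar w(t)$ is positive. For $\varepsilon>0$ the function $e^{-\omega t}(w_i-\varepsilon\chi_\sigma)$ attains its maximum over $t$, $a$, $\sigma$ and $i$. By symmetry we may assume that this happens with $i=1$ and $\sigma_1=1$.

As $\varepsilon\to0$ the maximal value tends to $w^*$. At the maximizer we thus have
\begin{equation}
\varepsilon\chi_\sigma\to0,\qquad\bar w(t)-w_1\to0,\qquad w_j\leq w_1\ \text{ for all }j .
\end{equation}
For small $\varepsilon$ we also have $w_1\geq w^*/2$, and hence $t>0$. Maximality in $t$ and in $a$ gives
\begin{equation}
\partial_tw_1\geq\omega w_1-o(1),\qquad\mathcal Lw_1\leq\varepsilon\mathcal L\chi_\sigma\leq o(1).
\end{equation}
By Eq.~\eqref{signGamma}, $\Gamma_j\geq-o(1)$ for $j\neq1$. The differences $w_j-w_1$ are bounded and nonpositive. Together with Eq.~\eqref{sumGamma} this yields
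\begin{equation}
\sum_jw_j\Gamma_j=\sum_{j\neq1}(w_j-w_1)\Gamma_j+w_1\sum_j\Gamma_j\leq o(1)+K_1w_1 .
\end{equation}
Equation~\eqref{evolution} now gives $w_1\leq o(1)$, which contradicts $w_1\geq w^*/2$.
\end{proof}

\subsection{Widening the tube and the long--time limit}\label{sec:limit}

Fix $T>0$ and $h_1<\pi/2$. Call $h\in(0,h_1]$ \emph{good} if $|R_t|$ is bounded away from zero on $[0,T]\times\cT_h$. By Lemma~\ref{le:bounds}, some small $h_0>0$ is good.

Let $h\in[h_0,h_1]$ be good. Then Proposition~\ref{pr:inward} applies to every width $\tau\in[h_0,h]$. For $\Delta_\sigma(a)\neq0$ it gives
\begin{equation}
\frac{\dd}{\dd\tau}\log|\Psi_t(a+\imath\tau\sigma)|=-\sum_j\sigma_j\im v_j(t,a+\imath\tau\sigma)\geq0 .
\end{equation}
By Eq.~\eqref{size}, $|\Psi_0(a+\imath h\sigma)|\leq K|\Psi_0(a+\imath h_0\sigma)|$ with $K$ independent of $h$. Hence
\begin{equation}
|R_t(a+\imath h\sigma)|\geq K^{-1}|R_t(a+\imath h_0\sigma)|\geq1/K_2 ,
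\end{equation}
where $K_2$ does not depend on $h$. By continuity this holds for all $a$.

Since $h$ is good, $1/R_t$ is bounded on $\cT_h$. The Phragm\'en--Lindel\"of principle in each variable gives $|R_t|\geq1/K_2$ on all of $\cT_h$. The gradient of $R_t$ is bounded on $[0,T]\times\cT_{h_1}$. So there is an $\eta>0$, independent of $h$, such that $\min(h+\eta,h_1)$ is good. After finitely many steps we reach $h_1$. As $T$ and $h_1$ were arbitrary, $\Psi_t/\Delta$ is zero--free on $\cT$ for every $t$.

It remains to let $t\to\infty$. Put $\theta(a)=\Psi_0(a)e^{-b\cdot a}$ on $\mathcal W$, and $\theta=0$ elsewhere. By Eq.~\eqref{Psi0} we have $0\leq\theta\leq1$, and $\theta(a)\to1$ when all $a_k-a_{k+1}\to\infty$. Completing the square in Eq.~\eqref{chamber} gives
\begin{equation}
e^{-t|b|^2/2}\,\Psi_t(x)=e^{-\sum_jx_j^2/2t}\Big\langle\det\big[e^{x_i(b_j+Z_j/\sqrt t)}\big]\,\theta(tb+\sqrt tZ)\Big\rangle\longrightarrow\det\big[e^{x_ib_j}\big],
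\end{equation}
locally uniformly in $x$, by dominated convergence. The convergence persists after division by $\Delta(x)$, as one sees with the circles used in Lemma~\ref{le:bounds}. The limit is then a nonzero multiple of $J(x,b)$. Hurwitz's theorem proves the first statement of Theorem~\ref{th:zeros}.

\subsection{Optimality of the width}\label{sec:optimal}

Let $P_m(y)/P_m(-y)$ be the diagonal Pad\'e approximant of $e^{2y}$ of degree $m$. We use two classical facts~\cite{SV}. The Pad\'e table of the exponential function is normal. The zeros of $P_m$, divided by $m$, accumulate on a whole arc whose end points are $\pm\imath$.

By the first fact, the multiples of $P_m$ are the only polynomials $P$ of degree at most $m$ for which $P(y)e^{-y}$ lacks the powers $y,y^3,\dots,y^{2m-1}$. For $n\geq2m$, counting equations gives a polynomial $P_{m,n}\neq0$ of degree at most $m$ for which
\begin{equation}
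P_{m,n}(y)\,(1-y/n)^n
\end{equation}
lacks the same powers. After normalization, every limit point of $P_{m,n}$ as $n\to\infty$ is a nonzero multiple of $P_m$.

With $y=e^z$ we obtain an exponential sum with $N=n+1$ available frequencies, whose spacings are at most $2$. It has a real zero of order $n$. By the second fact, if first $m$ and then $n$ is large, it has a further zero with imaginary part arbitrarily close to $\pi/2$. This completes the proof of Theorem~\ref{th:zeros}.

\section{Degenerate Spectra and the Topological Expansion}\label{sec:expansion}

Theorem~\ref{th:zeros} bounds the coefficients $c_d$ at actual matrices, as we show in section~\ref{sec:coeff}. In section~\ref{sec:extrapolate} we use degenerate spectra to vary the dimension while the moments are kept fixed. This turns the bound into one for complex $\epsilon$. The series is summed in section~\ref{sec:sum}.

\subsection{A uniform bound on the coefficients}\label{sec:coeff}

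\begin{lemma}\label{le:36}
Let $\delta\geq1$ and $d\geq1$. Let $A$ and $B$ be Hermitian $N\times N$ matrices with spectra in $[0,1]$. Assume that the spacings of $B$ are at most $1/(\rho N)$, where $\rho\delta\geq1-1/(4d)$. Then the coefficient of $\zeta^d$ in $f_N$ has modulus at most $36$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:zeros}, $f_N$ is holomorphic for $|\im s|<\pi\rho$. Let $r=1-1/(2d)$. For $|\zeta|\leq r$ we have
\begin{equation}
|\im s|\leq\frac4\delta\arctan r\leq\frac\pi\delta\Big(1-\frac1{\pi d}\Big)<\pi\rho .
\end{equation}
Since $0\leq\tr AUBU^\dagger\leq N$, we have $\re f_N\leq|s|$. On the circle $|\zeta|=r$ the mean of $\re f_N$ is zero. The mean of $|\re f_N|$ is therefore at most twice that of $|s|$. By Parseval's identity for $s=(4/\delta)\operatorname{artanh}\zeta$, the mean of $|s|$ is at most $\sqrt2\,\pi$. The coefficient is at most $2r^{-d}$ times the mean of $|\re f_N|$, and $r^{-d}\leq2$. This gives the bound $8\sqrt2\,\pi<36$.
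\end{proof}

\subsection{Extrapolation in the degree of degeneracy}\label{sec:extrapolate}

\begin{proposition}\label{pr:complex}
There is an absolute constant $K_0$ with the following property. Let $\mu,\nu$ be probability measures on $[0,1]$ with $\nu\geq\delta^{-1}\Leb$. Then
\begin{equation}
|c_d(\epsilon;\mu,\nu)|\leq K_0\qquad\text{for all complex }\epsilon\text{ with }|\epsilon|\leq\epsilon_d:=(K_0\delta d^{16})^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Put $q=\lceil8\delta d\rceil$ and $M_0=6qd^3$, so that $48\delta d^4\leq M_0\leq54\delta d^4$. Choose a multiple $\rho$ of $1/q$ with
\begin{equation}
1-\frac1{4d}\leq\rho\delta\leq1-\frac1{8d}.
\end{equation}
Let $M$ be a positive multiple of $M_0$. Let $l\geq1$ be a degree of degeneracy, and put $N=lM$. We construct random diagonal $N\times N$ matrices $A$ and $B$.

Let $\gamma_N$ give mass $1/N$ to each of the grid points $j/(\rho N)$, $j=1,\dots,\rho N$. The distribution functions of $\gamma_N$ and $\rho\,\Leb$ differ by at most $1/N$. By Lemma~\ref{le:legendre}, the moments of $\gamma_N-\rho\,\Leb$ up to order $d$ are those of a density $\varphi$ with $|\varphi|\leq6d^3/N\leq1/(8\delta d)$. Hence
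\begin{equation}
\nu'=\frac{\nu-(\rho+\varphi)\Leb}{1-\rho}
\end{equation}
is a probability measure on $[0,1]$, and
\begin{equation}\label{matching}
(1-\rho)\,m_k(\nu')=m_k(\nu)-m_k(\gamma_N),\qquad k\leq d .
\end{equation}

The spectrum of $A$ consists of $M$ independent samples from $\mu$, each repeated $l$ times. The spectrum of $B$ consists of the grid points and of $(1-\rho)M$ further independent samples from $\nu'$, each sample repeated $l$ times. Owing to the grid, the spacings of $B$ are at most $1/(\rho N)$ for every outcome. Since $N\geq d$, Lemma~\ref{le:36} and Eq.~\eqref{phid} give
\begin{equation}\label{values}
\big|Q_d(1/N)\,\big\langle c_d(1/N;\mu_A,\mu_B)\big\rangle\big|\leq36 .
\end{equation}

We claim that the expression inside the modulus equals $P(1/M,1/N)$, where $P(u,\epsilon)$ is a real polynomial of total degree at most $D=3d^2$ that does not depend on $M$ and $l$. Indeed, $m_k(\gamma_N)$ is a polynomial in $\epsilon=1/N$ of degree at most $k$. By Eq.~\eqref{matching}, so is $m_k(\nu')$ for $k\leq d$. A product of $r$ sample moments is averaged by grouping the sample indices that coincide. For the samples $y_i$ from $\nu'$ this gives
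\begin{equation}\label{partitions}
\Big\langle\prod_{a=1}^r\frac1M\sum_iy_i^{k_a}\Big\rangle=\sum_{\Pi}u^{r-|\Pi|}\prod_{j=0}^{|\Pi|-1}(1-\rho-ju)\prod_{V\in\Pi}m_{k(V)}(\nu'),\qquad u=\frac1M .
\end{equation}
Here $\Pi$ runs over the set partitions of $\{1,\dots,r\}$, and $k(V)=\sum_{a\in V}k_a$. Only products with $\sum_ak_a\leq d$ occur. The same formula with $\rho=0$ holds for the samples from $\mu$. By the remark after Eq.~\eqref{denominator}, the total degree is at most $2d(d-1)+3d\leq D$, as claimed.

At $u=0$ only the partition into singletons survives in Eq.~\eqref{partitions}. With Eq.~\eqref{matching} we obtain
\begin{equation}\label{axis}
P(0,\epsilon)=Q_d(\epsilon)\,c_d(\epsilon;\mu,\nu).
\end{equation}
By Eq.~\eqref{values}, $|P(1/M,1/(lM))|\leq36$ for all admissible $M$ and $l$. Lemma~\ref{le:markov} therefore gives $|P(0,\epsilon)|\leq144e^4$ for complex $|\epsilon|\leq(32D^6M_0)^{-1}$. In this disc $|Q_d|\geq1/2$. Finally, $32D^6M_0$ is at most an absolute constant times $\delta d^{16}$.
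\end{proof}

Cauchy's estimates in $\epsilon$ now give Eq.~\eqref{cdg}, and hence Theorem~\ref{th:expansion}(a). They also give
\begin{equation}\label{remainder}
\Big|c_d(\epsilon;\mu,\nu)-\sum_{g<G}\epsilon^{2g}c_{d,g}(\mu,\nu)\Big|\leq2K_0\,(|\epsilon|/\epsilon_d)^{2G}\qquad\text{for }|\epsilon|\leq\epsilon_d/2 .
\end{equation}

\subsection{Summing the series}\label{sec:sum}

We prove Theorem~\ref{th:expansion}(b). Choose $\delta'>\delta$ with $\mathcal K\subset\mathcal S_{\delta'}$. In this subsection $\zeta$, $c_d$, $c_{d,g}$ and $\epsilon_d$ refer to $\delta'$. Choose $r<1$ such that $|\zeta|<r$ on $\mathcal K$.

The discrete measure $\mu_B$ does not satisfy the hypothesis of Proposition~\ref{pr:complex}, so we first replace it. Spread the mass $1/N$ of each eigenvalue, except the last one, uniformly over the interval up to the next eigenvalue. If the two coincide, keep the atom. The resulting measure is at least $\delta^{-1}\Leb$, and its distribution function is within $1/N$ of that of $\mu_B$.

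Let $k=\lfloor N^{1/4}\rfloor$. By Lemma~\ref{le:legendre}, adding a density bounded by $6k^3/N$ restores the first $k$ moments. For large $N$ we thus obtain a probability measure $\tilde\nu$ on $[0,1]$ with
\begin{equation}
\tilde\nu\geq\frac12\Big(\frac1\delta+\frac1{\delta'}\Big)\Leb,\qquad m_j(\tilde\nu)=m_j(\mu_B)\quad\text{for }j\leq k .
\end{equation}

Next we bound $c_{d,g}(\mu_A,\mu_B)$ for all $d$. The measure $\nu_t=(1-t)\tilde\nu+t\mu_B$ is at least $\Leb/\delta'$ for $0\leq t\leq t_0=(\delta'-\delta)/(\delta'+\delta)$. Only its moments of order larger than $k$ depend on $t$. Hence $c_{d,g}(\mu_A,\nu_t)$ is a polynomial in $t$ of degree at most $d/k$, and it obeys Eq.~\eqref{cdg} on $[0,t_0]$. Chebyshev's bound on the growth of a polynomial outside an interval~\cite{BE} gives, at $t=1$,
\begin{equation}\label{discrete}
|c_{d,g}(\mu_A,\mu_B)|\leq K_0\,(K_0\delta'd^{16})^{2g}\,(4/t_0)^{d/k}.
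\end{equation}
For large $N$ we have $(4/t_0)^{1/k}\,r\leq\sqrt r$. So all the series $\sum_dc_{d,g}(\mu_A,\mu_B)\zeta^d$ converge for $|\zeta|\leq r$. This is the asserted continuation.

We now compare the coefficients of $\zeta^d$ in $f_N$ and in $\sum_{g<G}N^{-2g}F_g$. Let first $d\leq N^{1/20}$. For large $N$ we have $d\leq k$ and $1/N\leq\epsilon_d/2$. We may then replace $\mu_B$ by $\tilde\nu$ and use Eq.~\eqref{remainder}. These terms contribute at most
\begin{equation}
2K_0\,N^{-2G}\sum_{d\geq1}(K_0\delta'd^{16})^{2G}\,r^d\leq KN^{-2G}.
\end{equation}
For $d>N^{1/20}$ we bound the two series separately, by Lemma~\ref{le:36} and by Eq.~\eqref{discrete}. Their tails are smaller than any power of $1/N$. This proves Theorem~\ref{th:expansion}.

\section{Correlated Wishart Ensembles}\label{sec:wishart}

We identify the leading order for both symmetry classes in section~\ref{sec:leading}, and write down the eigenvalue densities in section~\ref{sec:density}.

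\subsection{The limiting free energy}\label{sec:leading}

We use the following known result~\cite{GZ,Gui}. Suppose that two sequences of real diagonal matrices are bounded and that their spectral measures converge weakly. Then $2(\beta N^2)^{-1}\log I_N^{(\beta)}(1)$ converges. The limit depends only on the two limiting measures, and it is the same for $\beta=1$ and $\beta=2$. A real coupling can be absorbed in $A$.

\begin{corollary}\label{co:Matytsin}
Let $\mu,\nu$ be probability measures on $[0,1]$ with $\nu\geq\delta^{-1}\Leb$. Let $A$ and $B$ be bounded sequences of real diagonal matrices with $\mu_A\to\mu$ and $\mu_B\to\nu$. For $\beta=1,2$ and every real $s$,
\begin{equation}
\lim_{N\to\infty}\frac2{\beta N^2}\log I_N^{(\beta)}(s)=\sum_{d\geq1}c_{d,0}(\mu,\nu)\tanh^d(\delta s/4).
\end{equation}
In particular, this limit is real analytic in $s$.
\end{corollary}

\begin{proof}
By the quoted result we may take $\beta=2$ and choose the sequences. Let the spectrum of $A$ lie in $[0,1]$. Let $B$ consist of the quantiles of $\nu$ at the levels $j/(N-1)$, $j=0,\dots,N-1$. Its spacings are at most $2\delta/N$. In the variable~\eqref{zeta} belonging to $2\delta$, the coefficients of $f_N$ are bounded by Lemma~\ref{le:36}. They converge to those of $F_0(s;\mu,\nu)$ by Eqs.~\eqref{phid} and~\eqref{Hurwitz}. Thus $f_N\to F_0$ on $\IR$, and Theorem~\ref{th:expansion}(a) gives the series.
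\end{proof}

\subsection{The joint eigenvalue density}\label{sec:density}

Let $P_\beta(\lambda|C)$ be the density of the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_p)$ of $WW^\dagger$. For $C=\id$ it is the Laguerre density, proportional to $|\Delta(\lambda)|^\beta\prod_j\lambda_j^{\beta(n-p+1)/2-1}e^{-\beta n\lambda_j/2}$.

If $C$ is not a multiple of the identity, write $C^{-1}=\theta_0+\theta_1B$, where $\theta_1>0$ and the extreme eigenvalues of $B$ are $0$ and $1$. For $\lambda\in[0,L]^p$ put $A=\lambda/L$ and $s=-\theta_1Ln/p$. Averaging the weight~\eqref{weight} over the eigenvectors of $WW^\dagger$ gives
\begin{equation}
P_\beta(\lambda|C)=P_\beta(\lambda|\id)\,(\det C)^{-\beta n/2}\exp\Big(\frac{\beta n}2(1-\theta_0)\sum_j\lambda_j\Big)\,I_p^{(\beta)}(s).
\end{equation}

\begin{corollary}\label{co:Wishart}
Fix $L$ and $\delta$. Let $p\to\infty$ with $n/p$ and $\theta_1$ bounded, and assume that the spacings of $B$ are at most $\delta/p$. Then, uniformly for $\lambda\in[0,L]^p$ and for every $G\geq1$,
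\begin{align}
\log I_p^{(2)}(s)&=\sum_{g<G}p^{2-2g}F_g(s;\mu_A,\mu_B)+O(p^{2-2G}),\label{complexW}\\
\log I_p^{(1)}(s)&=\tfrac12\,p^2F_0(s;\mu_A,\mu_B)+o(p^2).\label{realW}
\end{align}
\end{corollary}

\begin{proof}
Equation~\eqref{complexW} is Theorem~\ref{th:expansion}(b). Every sequence of data has a subsequence along which $s$, $\mu_A$ and $\mu_B$ converge. Along it, the result quoted in section~\ref{sec:leading} gives $\log I_p^{(1)}=\frac12\log I_p^{(2)}+o(p^2)$. This proves Eq.~\eqref{realW}.
\end{proof}

With $G=2$ we obtain the complex density up to a factor $1+O(p^{-2})$, also far from the typical eigenvalue configurations. The hypothesis on the spacings holds, for instance, if the eigenvalues of $C$ are the quantiles of a density that is supported and bounded below on a compact interval in $(0,\infty)$.

Finally, let $l$ be a fixed degree of degeneracy. The matrices $A\otimes\id_l$ and $B\otimes\id_l$ have the same spectral measures as $A$ and $B$, and they satisfy the hypotheses with $l\delta$ in place of $\delta$. Hence Eq.~\eqref{complexW} holds for them with $p$ replaced by $lp$ and with the same functions $F_g$. In particular,
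\begin{equation}
\log I^{(2)}_{lp}(s)=l^2\log I^{(2)}_p(s)-(l^2-1)\,F_1(s;\mu_A,\mu_B)+O(p^{-2}),
\end{equation}
where the left--hand side is evaluated at the degenerate matrices.

\section{Conclusions}\label{sec:conclusions}

We have proved two theorems on the unitary Itzykson--Zuber integral. The first is that its zeros are controlled by the largest spacing of one spectrum, with an optimal constant that does not depend on the dimension. The second concerns bounded matrices, one of which has spacings at most $O(1/N)$ times its width. For these the genus expansion is an asymptotic expansion at every real coupling, and its coefficients are analytic. For such correlation matrices it determines the eigenvalue density of the complex Wishart ensemble to all orders, together with the effect of a degeneracy.

Two restrictions remain. Our hypothesis fails if both limiting densities vanish at an edge, as the semicircle does. For the orthogonal group we have only the leading order. The obstacle to our method is visible at $N=2$. There the analogue of the determinant is proportional to $\sqrt x\,I_0(x)$, with the modified Bessel function $I_0$. Its logarithm is convex for large $x$, so its gradient does not point into a thin tube. Whether Theorem~\ref{th:zeros} holds for the orthogonal group with a smaller constant is left open.

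\appendix

\section{Two Lemmas on Polynomials}\label{app}

\begin{lemma}\label{le:legendre}
Let $\eta$ be a finite signed measure on $[0,1]$ of total mass zero, with $|\eta([0,t])|\leq\varepsilon$ for all $t$. Then there is a polynomial $\varphi$ with $|\varphi|\leq6d^3\varepsilon$ on $[0,1]$ such that $\varphi\,\Leb$ and $\eta$ have the same moments of orders $0,\dots,d$.
\end{lemma}

\begin{proof}
Let $L_k$ be the Legendre polynomials on $[0,1]$, so that $|L_k|\leq1$ and $\int_0^1L_k^2=1/(2k+1)$. Take $\varphi=\sum_{k=1}^d(2k+1)\big(\int L_k\,\dd\eta\big)L_k$. Each $L_k$ has at most $k$ intervals of monotonicity. Integration by parts thus gives $|\int L_k\,\dd\eta|\leq2k\varepsilon$, and the bound follows.
\end{proof}

\begin{lemma}\label{le:markov}
Let $P(u,\epsilon)$ be a polynomial of total degree at most $D$. Assume that $|P(1/(jM_0),1/(jlM_0))|\leq K$ for all positive integers $j$ and $l$. Then $|P(0,\epsilon)|\leq4e^4K$ for all complex $\epsilon$ with $|\epsilon|\leq(32D^6M_0)^{-1}$.
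\end{lemma}

\begin{proof}
Let $f$ be a polynomial of degree at most $D$. On an interval of length $\eta$, Markov's inequality~\cite{BE} states that $\|f'\|\leq2D^2\|f\|/\eta$ in the supremum norm. We use it in two ways.

First, let $\eta=1/(4D^2)$, and suppose that $|f(1/j)|\leq K$ for all $j$. Every point of $[0,\eta]$ is within $\eta^2$ of a point $1/j$ of that interval. Hence $\|f\|\leq K+\frac12\|f\|$, so $|f|\leq2K$ on $[0,\eta]$. We apply this to $P(\xi/M_0,\xi t/M_0)$ in $\xi$ and then in $t$. It shows that $|P|\leq4K$ on the triangle with vertices $0$, $V_1=(\eta/M_0,0)$ and $V_2=(\eta/M_0,\eta^2/M_0)$.

Second, if $|f|\leq K$ on $[0,1]$, then $|f^{(k)}(0)|\leq(2D^2)^kK$. So $|f(z)|\leq e^2K$ for complex $|z|\leq D^{-2}$. We apply this in each variable to $P((z_1V_1+z_2V_2)/2)$, which is bounded by $4K$ on $[0,1]^2$. Setting $z_1=-z_2$ gives the claim.
\end{proof}

\end{document}
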